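# Mesh independence separates the Karush-Kuhn-Tucker and value function reformulations in bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** After partial penalization, the Karush-Kuhn-Tucker (KKT) and lower-level value function (LLVF) reformulations of a bilevel program can be solved by the same semismooth Newton method. Zemkoho and Zhou found the LLVF system easier in experiments, although their convergence theory does not separate the two. We ask whether the method is mesh independent on either system, and we answer this for a class of linear-quadratic bilevel control problems on $q$ grid points. On the LLVF system, it locally needs $O(\log(1/\epsilon))$ iterations, uniformly in $q$. With unit steps the uniform bound is $O((\log\log(1/\epsilon))^2)$, which is sharp and requires no smoothing step. On the KKT system, whenever the follower has a nondegenerate free boundary, the method can need $\Omega(q)$ iterations from points uniformly close to the solution. Without its gradient safeguard, every line search that keeps the residual bounded can still need $\Omega(q^{1/7})$ iterations. The gap persists when both penalties are exact and both Jacobians are uniformly well conditioned at the solution.

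## 1. Introduction

We consider the optimistic bilevel program
$$
\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x):=\arg\min_y\{f(x,y)\mid g(x,y)\le 0\}. \tag{P}
$$
The inclusion $y\in S(x)$ is usually replaced either by the follower's KKT conditions or by $g(x,y)\le0$ and $f(x,y)\le\varphi(x)$, where $\varphi$ is the lower-level optimal value function. In each model, one constraint causes the standard constraint qualifications to fail. Penalizing it with a parameter $\lambda>0$ [14, 15] gives
$$
\min_{x,y,z}\ F-\lambda\langle z,g\rangle\quad\text{s.t.}\quad \nabla_2 f+(\nabla_2 g)^*z=0,\quad g\le0,\quad z\ge0, \tag{KKTR}
$$
$$
\min_{x,y}\ F+\lambda(f-\varphi)\quad\text{s.t.}\quad g\le 0. \tag{LLVFR}
$$

Building on [5], Zemkoho and Zhou [16] wrote the optimality conditions of both problems as equations and applied the semismooth Newton method of [2]. They obtained local superlinear convergence in both cases, yet their experiments favoured (LLVFR). The difference was especially clear on a discretized control problem. There, the KKT version reached the limit of 2000 iterations for seven out of nine penalty parameters, whereas the LLVF version needed between 19 and 237. As possible disadvantages of the KKT system, they named its size, its sensitivity to lower-level convexity and regularity, and its use of third derivatives. They left a comparison of performance bounds to future work.

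For a discretized problem, the natural performance question is whether iteration counts stay bounded as the mesh is refined. In single-level optimal control, this is well understood [8, 9, 13]. That theory bridges a gap between two $L^p$ norms, either by a special scaling of the max function or by a smoothing step after each iteration. The algorithm in [16] has neither. Mesh-dependent behaviour of active set methods is studied in [11], and a linear lower bound for a globalized Newton-min method is given in [3]. Closer to our setting, semismooth Newton methods have been applied to convex subproblems derived from (LLVFR) [6] and to the M-stationarity system of programs with complementarity constraints [7]. We know of no bounds, uniform in the mesh, for the two systems of [16]. We therefore ask four questions.

**(Q1)** *Is the method mesh independent for (LLVFR)?* Yes. Its convergence radius and linear rate do not depend on the mesh (Theorem 3.2). With unit steps it converges R-superlinearly at a uniform rate, without the smoothing step that the general theory [13] prescribes for the Fischer-Burmeister function (Theorem 3.3). This rate is optimal (Theorem 5.3).

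**(Q2)** *Is it mesh independent for (KKTR)?* No. On every problem in our class with a nondegenerate free boundary, it can need a number of iterations proportional to the number of grid points (Theorem 4.1).

**(Q3)** *Can a different line search repair this?* Not if it keeps the residual within a fixed multiple of its initial value (Theorem 4.3).

**(Q4)** *Does (LLVFR) gain its advantage only because its penalty is usually inexact?* No. The gap also occurs when both penalties are exact (Section 5).

All our problems are quadratic, with a strongly convex follower whose constraint gradients are orthogonal. The obstruction is therefore different from those suggested in [16]. The LLVF system assigns each grid point two scalar complementarity problems, both strongly monotone. The KKT system ties two complementarity conditions to a single degree of freedom, so its multipliers are almost undetermined near the free boundary.

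## 2. Problem class and framework for comparison

We equip $\mathbb R^n$ with the Euclidean norm. On $\mathbb R^q$ we use
$$
\langle y,y'\rangle:=\frac1q\sum_i y_iy_i',\qquad \|y\|:=\langle y,y\rangle^{1/2},\qquad \|y\|_1:=\frac1q\sum_i|y_i|,\qquad \|y\|_\infty:=\max_i|y_i|.
$$
For a block vector, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean norm, the sum and the maximum of the corresponding block norms. Gradients and adjoints refer to these inner products. The indicator vector of an index set $E$ is $\mathbf 1_E$.

### 2.1. The problems and their optimality systems

We study (P) with $x\in\mathbb R^n$, $y\in\mathbb R^q$, $g(x,y):=-y$ and
$$
\begin{aligned}
F(x,y)&:=\tfrac12x^\top Qx+p_0^\top x+\tfrac12\langle My,y\rangle+\langle Ax+p_1,y\rangle,\\
f(x,y)&:=\tfrac12\langle y+Ky,y\rangle-\langle Bx+p_2,y\rangle.
\end{aligned}\tag{2.1}
$$
Here $Q$, $M$ and $K$ are symmetric, $K$ is positive semidefinite, and for some $L\ge1$,
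$$
\|Qx\|,\ \|Ax\|_\infty,\ \|Bx\|_\infty\le L\|x\|,\qquad \|Ky\|_\infty,\ \|My\|_\infty\le L\|y\|_1 .\tag{2.2}
$$
By duality, $\|A^*y\|,\|B^*y\|\le L\|y\|_1$. Such problems arise when the follower solves a linear-quadratic control problem with a nonnegative control and the state is eliminated. Then $K$ and $M$ are quadrature versions of integral operators with bounded kernels.

Let $f_{\rm FB}(U,V):=\sqrt{U^2+V^2}-U-V$ be the Fischer-Burmeister function [4], and let $\psi$ be its componentwise extension. Up to sign conventions, the systems of [16, Section 4] for (KKTR) and (LLVFR) are $\Phi_1(\zeta)=0$ and $\Phi_2(\zeta)=0$, where
$$
\Phi_1:=\begin{bmatrix}\nabla_1F(x,y)-B^*s\\ \nabla_2F(x,y)+s+Ks+\lambda z-v\\ \lambda y-s-w\\ \nabla_2f(x,y)-z\\ \psi(y,v)\\ \psi(z,w)\end{bmatrix},\qquad
\Phi_2:=\begin{bmatrix}\nabla_1F(x,y)+\lambda B^*(z-y)\\ \nabla_2F(x,y)+\lambda\nabla_2f(x,y)-v\\ \lambda\,(w-\nabla_2f(x,z))\\ \psi(y,v)\\ \psi(z,w)\end{bmatrix}.
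$$
The unknown is $\zeta=(x,y,z,s,v,w)$ for $\Phi_1$ and $\zeta=(x,y,z,v,w)$ for $\Phi_2$. The vector $z$ is the follower's multiplier in $\Phi_1$ and a second copy of the follower's variable in $\Phi_2$. Each system consists of affine rows and $2q$ rows $f_{\rm FB}(U_j,V_j)$, where $U:=(y,z)$ and $V:=(v,w)$.

### 2.2. The algorithm

Let $\Phi\in\{\Phi_1,\Phi_2\}$. A *Newton matrix* $W$ at $\zeta$ consists of the derivatives of the affine rows together with the rows $d\mapsto-a_j\,dU_j-b_j\,dV_j$, whose *weights* are
$$
a_j=1-\frac{U_j}{\sqrt{U_j^2+V_j^2}},\qquad b_j=1-\frac{V_j}{\sqrt{U_j^2+V_j^2}}. \tag{2.3}
$$
If $U_j=V_j=0$, any weights with $(1-a_j)^2+(1-b_j)^2\le1$ are allowed. Every element of Clarke's generalized Jacobian $\partial\Phi(\zeta)$ has this form. We always have
$$
a_j,b_j\in[0,2],\qquad a_j+b_j\ge\tfrac12,\qquad f_{\rm FB}(U_j,V_j)=-a_jU_j-b_jV_j .
$$
Hence $d$ is a *Newton direction*, meaning that $Wd=-\Phi(\zeta)$, if and only if the *Newton point* $\zeta^+:=\zeta+d$ satisfies the affine equations and
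$$
a_jU_j^++b_jV_j^+=0,\qquad j=1,\dots,2q. \tag{2.4}
$$
We also use the following inequalities, which hold with the sharper constants $2\mp\sqrt2$ [12]:
$$
\tfrac12|\min\{U,V\}|\le|f_{\rm FB}(U,V)|\le4|\min\{U,V\}|. \tag{2.5}
$$
The merit function $\Psi:=\frac12\|\Phi\|^2$ satisfies $\nabla\Psi=W^*\Phi$ for every Newton matrix $W$.

**Algorithm 2.1** (semismooth Newton method [2, 16]).

- **Step 0.** Fix $\zeta^0$, $\epsilon\ge0$, $\beta>0$, $t>2$, $\rho\in(0,1)$ and $\sigma\in(0,\frac12)$. Set $k:=0$.
- **Step 1.** Stop if $\|\Phi(\zeta^k)\|\le\epsilon$.
- **Step 2.** Select a Newton matrix at $\zeta^k$ and compute a Newton direction $d^k$. If there is none, or if $\langle\nabla\Psi(\zeta^k),d^k\rangle>-\beta\|d^k\|^t$, use $d^k:=-\nabla\Psi(\zeta^k)$.
- **Step 3.** Take the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ such that
$$\Psi(\zeta^k+\alpha_kd^k)\le\Psi(\zeta^k)+2\sigma\alpha_k\langle\nabla\Psi(\zeta^k),d^k\rangle.$$
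Set $\zeta^{k+1}:=\zeta^k+\alpha_kd^k$, increase $k$ and return to Step 1.

Throughout, $c$ and $C$ are positive constants that depend only on $L$, $\lambda$, $\beta$, $t$, $\rho$ and $\sigma$. The same applies to constants in $O(\cdot)$. In particular, they never depend on $q$. The gradient of $f_{\rm FB}^2$ is positively homogeneous of degree one and smooth away from the origin, so it is globally Lipschitz. Therefore $\Phi$ and $\nabla\Psi$ are Lipschitz with a constant $C$.

The version in [16] uses unweighted norms. After multiplying $F$ and $f$ by $q$ and rescaling $x$ by $\sqrt q$, it becomes Algorithm 2.1 with parameters $\beta q^{t/2-1}$ and $\epsilon/\sqrt q$. None of our estimates deteriorates when $\beta$ increases, so they cover this version too.

### 2.3. Qualification conditions

The first condition has the same form for both systems.

**Definition 2.2** (uniform regularity). A zero $\bar\zeta$ of $\Phi$ is *uniformly regular* if, with $m_j:=\bar U_j+\bar V_j$,

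(i) $\#\{j\mid m_j\le\tau\}\le Lq\tau$ for all $\tau\ge0$;

(ii) the Jacobian $\bar W:=\Phi'(\bar\zeta)$ is nonsingular and $\|\bar W^{-1}\|\le L$.

Condition (i) is a discrete form of the growth condition used in [13]. It implies $m_j\ge1/(Lq)$, so strict complementarity holds and $\bar W$ exists. Condition (ii) is then the CD-regularity of [16] with a uniform constant.

**Definition 2.3** (nondegenerate free boundary). A zero $\bar\zeta$ of $\Phi_1$ has a *nondegenerate free boundary* if, for every $\tau\in[Lq^{-1/2},1/L]$, at least $q\tau/L$ indices $i$ satisfy
$$
\tau\le\bar z_i\le2\tau,\qquad 1/L\le\bar v_i\le L. \tag{2.6}
$$

Such indices have $\bar y_i=\bar w_i=0$. The definition describes a regular grid in one or two dimensions on which the follower's multiplier decreases linearly to zero along some piece of the free boundary. Since
$$\bar v+\bar w=\lambda(\bar y+\bar z)+\nabla_2F(\bar x,\bar y)+K\bar s,$$
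the lower bound on $\bar v_i$ asks that the leader's marginal cost $\nabla_2F+K\bar s$ be positive on that piece. Example 5.1 satisfies both definitions.

## 3. Upper bounds for the value function reformulation

In this section, $\bar\zeta$ is a uniformly regular zero of $\Phi_2$. The second and third blocks of $\Phi_2$ vanish exactly when
$$
V_j=\gamma_j\big(U_j-P_j(\zeta)\big),\qquad j=1,\dots,2q, \tag{3.1}
$$
where $\gamma_j:=\lambda$ for $j\le q$, $\gamma_j:=1$ for $j>q$, and
$$
P(\zeta):=\big(Bx+p_2-Ky-\lambda^{-1}\nabla_2F(x,y),\ \ Bx+p_2-Kz\big).
$$
By (2.2),
$$
\|P(\zeta)-P(\zeta')\|_\infty\le C\|\zeta-\zeta'\|. \tag{3.2}
$$
Moreover, $|P_j(\bar\zeta)|\ge cm_j$, and $P_j(\bar\zeta)$ is positive if $\bar U_j>0$ and negative if $\bar V_j>0$.

**Lemma 3.1** (regularity on a ball of fixed radius). *There is $r_0=r_0(L,\lambda)>0$ such that, if $\|\zeta-\bar\zeta\|\le r_0$, then every Newton matrix at $\zeta$ satisfies $\|W^{-1}\|\le C$, and $\|\zeta-\bar\zeta\|\le C\|\Phi_2(\zeta)\|$.*

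*Proof.* Let $\delta_j$ be the Euclidean distance between $(U_j,V_j)$ and $(\bar U_j,\bar V_j)$. By (2.3),
$$
\omega_j:=|a_j-\bar a_j|+|b_j-\bar b_j|\le4\min\{1,\delta_j/m_j\}. \tag{3.3}
$$
Put $e:=\|\zeta-\bar\zeta\|$. Treating the indices with $m_j\le e^{2/3}$ by Definition 2.2(i), we obtain $\|\omega\|^2\le16(L+1)e^{2/3}$.

Let $Wd=r$. Two rows belong to the pair $j$, namely the linearization of (3.1) and the Fischer-Burmeister row. Denote their right-hand sides by $r'_j$ and $r''_j$. Since $a_j+\gamma_jb_j\ge c$, we can solve these rows for $dU_j$ and $dV_j$, and (3.2) gives
$$
|dU_j|+|dV_j|\le C\big(\|d\|+|r_j'|+|r_j''|\big).
$$
As $\omega_j\le4$, it follows that
$$
\|d\|\le L\|r\|+L\|(W-\bar W)d\|\le C\|r\|+C\|\omega\|\,\|d\|.
$$
For small $r_0$, the last term is at most $\|d\|/2$. This proves the first claim.

Lebourg's mean value theorem [1, Theorem 2.3.7], applied to each pair, gives $\Phi_2(\zeta)=\widehat W(\zeta-\bar\zeta)$, where the weights of $\widehat W$ are taken at points between $(U_j,V_j)$ and $(\bar U_j,\bar V_j)$. These weights also satisfy (3.3), so $\|\widehat W^{-1}\|\le C$. ∎

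**Theorem 3.2** (mesh-independent convergence of Algorithm 2.1). *If $\|\zeta^0-\bar\zeta\|\le c$, then the iterates of Algorithm 2.1 for $\Phi_2$ satisfy*
$$\Psi(\zeta^{k+1})\le(1-c)\Psi(\zeta^k),\qquad \|\zeta^k-\bar\zeta\|\le C\|\Phi_2(\zeta^k)\|.$$
*In particular, the algorithm stops after $O(\log(1/\epsilon))$ iterations. This also holds if the descent test is omitted.*

*Proof.* Suppose that $\|\zeta^k-\bar\zeta\|\le r_0$. By Lemma 3.1, the Newton direction and the gradient direction both satisfy
$$
\|d^k\|\le C\|\Phi_2(\zeta^k)\|,\qquad \langle\nabla\Psi(\zeta^k),d^k\rangle\le-c\|\Phi_2(\zeta^k)\|^2 .
$$
Since $\nabla\Psi$ is Lipschitz and $2\sigma<1$, Step 3 returns $\alpha_k\ge c$. This gives the decrease of $\Psi$. Inductively,
$$
\|\zeta^{k+1}-\bar\zeta\|\le\|\zeta^k-\bar\zeta\|+\|d^k\|\le C\|\Phi_2(\zeta^k)\|\le C\|\Phi_2(\zeta^0)\|\le C\|\zeta^0-\bar\zeta\|.
$$
The last quantity is at most $r_0$ if the starting radius is small enough. ∎

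The usual argument for superlinear convergence fails here because of the norm gap. We follow the weights instead of the iterates. Under unit steps, the new weights of a pair depend only on its old weights and on the sign of $P_j$.

**Theorem 3.3** (superlinear convergence without a smoothing step). *Let $\zeta^{k+1}$ be a Newton point of $\zeta^k$ for $\Phi_2$, and put $e_k:=\|\zeta^k-\bar\zeta\|$. If $e_0\le c$, then the iteration is well defined and*
$$
e_{k+1}\le C\big(2^{-2^k}e_0+e_0^{3/2}\big),\qquad k\ge0. \tag{3.4}
$$
*Consequently, $e_k\le\epsilon$ after $O((\log\log(1/\epsilon))^2)$ steps.*

*Proof.* Define $\kappa_j\in[0,1]$ as $a_j/\max\{a_j,b_j\}$ if $\bar U_j>0$, and as $b_j/\max\{a_j,b_j\}$ if $\bar V_j>0$. Write $\kappa^k$ for its value at step $k$, and $\kappa^km$ for the componentwise product. By (3.3), $\|\kappa^0m\|\le16e_0$.

Assume that $\hat e_k:=\max\{e_0,\dots,e_k\}\le r_0$. By (2.4), the only nonzero entries of $W^k(\zeta^{k+1}-\bar\zeta)$ are $a_j^k\bar U_j+b_j^k\bar V_j\in[0,2\kappa_j^km_j]$. Lemma 3.1 therefore gives
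$$
e_{k+1}\le C\|\kappa^km\|. \tag{3.5}
$$

We claim that
$$
P_j(\zeta^{l+1})P_j(\bar\zeta)>0\quad\Longrightarrow\quad\kappa_j^{l+1}\le\tfrac12(\kappa_j^l)^2. \tag{3.6}
$$
Let $a,b$ be the weights of pair $j$ at step $l$, and put $R:=\sqrt{a^2+b^2}$. Equations (2.4) and (3.1) yield
$$
(U_j^{l+1},V_j^{l+1})=\frac{\gamma_jP_j(\zeta^{l+1})}{a+\gamma_jb}\,(b,-a). \tag{3.7}
$$
If $\bar U_j>0$, the factor is positive, so the new weights are $1-b/R$ and $1+a/R$. Hence
$$
\kappa_j^{l+1}=\frac{R-b}{R+a}=\frac{a^2}{(R+a)(R+b)}\le\frac{a^2}{2\max\{a,b\}^2}.
$$
If $\bar V_j>0$, the same calculation applies with $a$ and $b$ interchanged. This proves (3.6).

By (3.2), if $m_j>C\hat e_k$, then (3.6) applies for every $l<k$, and so $\kappa_j^k\le2^{1-2^k}\kappa_j^0$. There are at most $Cq\hat e_k$ other indices, and they satisfy $\kappa^k_jm_j\le C\hat e_k$. Thus (3.5) gives
$$
e_{k+1}\le C_1\big(2^{-2^k}e_0+\hat e_k^{3/2}\big)
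$$
for some constant $C_1\ge1$. If $C_1e_0\le r_0$ and $(C_1e_0)^{3/2}\le e_0/2$, induction shows that $\hat e_k\le C_1e_0$ for all $k$. This proves (3.4).

For small $e_0>0$, (3.4) gives $e_{k+1}\le e_0^{5/4}$ for every $k\ge\log_2\log_2(1/e_0)$. We now restart the estimate from the first such iterate. While the error exceeds $\epsilon$, each round takes $O(\log\log(1/\epsilon))$ steps and multiplies the logarithm of the reciprocal error by at least $5/4$. Hence $O(\log\log(1/\epsilon))$ rounds suffice. ∎

## 4. Lower bounds for the KKT reformulation

Now let $\bar\zeta$ be a zero of $\Phi_1$. If $\bar\zeta+\Delta$ satisfies the affine equations, then
$$
\Delta y-\Delta z=\pi,\qquad \Delta v+\Delta w-\lambda(\Delta y+\Delta z)=\chi,\qquad \Delta s=\lambda\Delta y-\Delta w, \tag{4.1}
$$
where $\pi:=B\Delta x-K\Delta y$ and $\chi:=A\Delta x+M\Delta y+K\Delta s$. By (2.2), $\|\pi\|_\infty,\|\chi\|_\infty\le L\|\Delta\|_1$.

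We call $\Delta$ a *local perturbation* if $\Delta x=0$ and (4.1) holds with $\pi$ and $\chi$ replaced by zero. For such a $\Delta$, only the terms containing $A^*$, $B^*$, $K$ and $M$ remain in the affine rows of $\Phi_1(\bar\zeta+\Delta)$. These rows therefore have norm at most $C\|\Delta\|_1$.

### 4.1. The safeguarded method

The next result assumes $t<4$. The experiments in [16] use $t=2.1$.

**Theorem 4.1** (mesh dependence of Algorithm 2.1). *Let $2<t<4$ and $0<\delta\le1/(2L)$. There is $\epsilon_0>0$, independent of $q$, with the following property. If $\bar\zeta$ has a nondegenerate free boundary and $1/q\le\epsilon\le\epsilon_0$, then there is a point $\zeta^0$ with*
$$
(x^0,y^0,z^0)=(\bar x,\bar y,\bar z),\qquad\|\zeta^0-\bar\zeta\|_\infty=\delta,\qquad\|\Phi_1(\zeta^0)\|\le C\epsilon,
$$
*from which Algorithm 2.1 needs at least $c\delta^2/\epsilon$ iterations. For $\epsilon=1/q$, this is $c\delta^2q$.*

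*Proof.* Put $\tau:=24L\sqrt\epsilon$, and take $\epsilon_0$ so small that $\tau\le\delta/2$. Choose a set $E$ of $\lceil\epsilon q\rceil$ indices satisfying (2.6). Let $\zeta^0-\bar\zeta$ be the local perturbation whose nonzero blocks are
$$\Delta w=\delta\mathbf 1_E,\qquad \Delta v=\Delta s=-\delta\mathbf 1_E.$$
The affine rows of $\Phi_1(\zeta^0)$ have norm $O(\epsilon)$. The only other nonzero rows are $f_{\rm FB}(\bar z_i,\delta)=O(\tau)$ for $i\in E$. Hence $\|\Phi_1(\zeta^0)\|\le C\epsilon$.

We first show that the algorithm cannot stop in the ball $\|\zeta-\zeta^0\|\le\delta\sqrt\epsilon/4$. In this ball, $v_i$ or $w_i$ differs from its initial value by more than $\delta/2$ for at most $\epsilon q/4$ indices. So at least $3\epsilon q/4$ indices $i\in E$ have $v_i,w_i\ge\delta/2\ge\tau$. For each of them, the $i$th entry of the fourth block of $\Phi_1(\zeta)$ is
$$y_i-z_i+\bar z_i-\pi_i,\qquad\text{where}\quad |\pi_i|\le L(\|x-\bar x\|+\|y-\bar y\|)\le\tau/2.$$
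Thus this entry, $y_i$ or $z_i$ has absolute value at least $\tau/6$. By (2.5),
$$
\|\Phi_1(\zeta)\|\ge\frac{\tau}{12}\sqrt{3\epsilon/4}>\epsilon .
$$

It remains to bound the distance travelled, for which we use a standard path length argument. Write $\Psi_l:=\Psi(\zeta^l)$. A gradient step satisfies $2\sigma\|\zeta^{l+1}-\zeta^l\|^2\le\Psi_l-\Psi_{l+1}$, because $\alpha_l\le1$. By the Cauchy-Schwarz inequality, the gradient steps among the first $k$ steps have total length at most $C\sqrt{k\Psi_0}$.

An accepted Newton step satisfies $\|d^l\|\le(2\Psi_l/\beta)^{1/t}$ and $4\sigma\alpha_l\Psi_l\le\Psi_l-\Psi_{l+1}$. By concavity of the $t$th root,
$$
\alpha_l\|d^l\|\le C\,\Psi_l^{1/t-1}(\Psi_l-\Psi_{l+1})\le C\big(\Psi_l^{1/t}-\Psi_{l+1}^{1/t}\big).
$$
If the algorithm stops at step $k$, we therefore have
$$\delta\sqrt\epsilon/4\le C\epsilon^{2/t}+C\epsilon\sqrt k.$$
Since $2/t>1/2$, the first term on the right is at most $\delta\sqrt\epsilon/8$ for small $\epsilon_0$. The bound on $k$ follows. ∎

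### 4.2. Arbitrary step size rules

One might attribute Theorem 4.1 to the descent test in Step 2. We now remove that test and allow arbitrary step sizes. For $\Gamma\ge1$, a *$\Gamma$-bounded Newton sequence* is a sequence $\zeta^{k+1}=\zeta^k+\alpha_kd^k$ with Newton directions $d^k$ and step sizes $\alpha_k\ge0$ such that
$$\|\Phi_1(\zeta^k)\|\le\Gamma\|\Phi_1(\zeta^0)\|\qquad\text{for all }k.$$
Armijo's rule, exact line search and the nonmonotone rule of [10] all give $\Gamma=1$.

We first locate the Newton point when the active set is wrong on a small set $E$.

**Lemma 4.2** (Newton points near the free boundary). *Let $\bar\zeta$ be uniformly regular, and let $E\ne\emptyset$ be a set of indices satisfying (2.6). Put $\mu:=|E|/q$ and $\nu_i:=2\bar v_i^2/\bar z_i$ for $i\in E$. Suppose that $\max\{\tau,\mu/\tau^2\}\le\eta\le c$, and that $\zeta$ satisfies the following conditions:*

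*(a) for $i\notin E$, each of $y_i,z_i,v_i,w_i$ is zero or positive according as it is zero or positive at $\bar\zeta$;*

*(b) for $i\in E$, we have $|y_i+\bar z_i|\le\eta\tau$ and $|v_i-\bar v_i|\le\eta$.*

*Then every Newton matrix at $\zeta$ is nonsingular, and its Newton point has the following properties:*

*(i) for $i\notin E$, those of $y_i,z_i,v_i,w_i$ that vanish at $\bar\zeta$ also vanish at $\zeta^+$, and the others differ from their values at $\bar\zeta$ by at most $C\mu/\tau$;*

*(ii) for $i\in E$, we have $|y_i^+|\le C\tau$ and $|v_i^+|\le C/\tau$;*

*(iii) if $i\in E$ and $z_i=0<w_i$, then $z_i^+=0$ and $w_i^+=-\nu_i(1+O(\eta))$.*

*Proof.* Suppose first that a Newton point exists. Put $\Delta:=\zeta^+-\bar\zeta$ and $D:=\|\Delta\|_1$.

Let $i\in E$ and $R:=\sqrt{y_i^2+v_i^2}$. By (b), $y_i<0<v_i$. Hence (2.4) gives $v_i^+=-\kappa y_i^+$, where
$$
\kappa=\frac{(R+|y_i|)(R+v_i)}{y_i^2}=\frac{\nu_i}{\bar z_i}\big(1+O(\eta)\big).
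$$
In particular, $c\le\kappa\tau^2\le C$. From (4.1), we obtain $y_i^+=z_i^++\pi_i-\bar z_i$ and
$$
w_i^+-(\kappa+2\lambda)z_i^+=(\kappa+\lambda)(\pi_i-\bar z_i)+\bar v_i-\lambda\bar z_i+\chi_i . \tag{4.2}
$$
The right-hand side is $O((\tau+D)/\tau^2)$. Since (2.4) implies $z_i^+w_i^+\le0$, each term on the left obeys the same bound. Hence
$$
|y_i^+|+|z_i^+|\le C(\tau+D),\qquad|v_i^+|+|w_i^+|+|s_i^+|\le C(\tau+D)/\tau^2 . \tag{4.3}
$$
Write $\Delta=\Delta_E+\Delta'$, where $\Delta_E$ contains the entries with grid index in $E$. Then $\|\Delta_E\|_1\le C\mu(\tau+D)/\tau^2$.

By (a), the weights outside $E$ are those of $\bar W$. So $\bar W\Delta$ vanishes in its first block and in all rows with grid index outside $E$. The vector $\Delta_E$ enters these rows only through $A^*$, $B^*$, $K$ and $M$. Similarly, $\Delta'$ enters the rows with index in $E$ only through $A$, $B$, $K$ and $M$. Therefore
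$$
\|\Delta'\|\le L\|\bar W\Delta'\|\le C\|\Delta_E\|_1+C\sqrt\mu\,\|\Delta'\|.
$$
As $\mu\le\eta^3$, the last term can be absorbed. We get $D\le C\mu(\tau+D)/\tau^2\le C\mu/\tau+C\eta D$, and so
$$
D\le C\mu/\tau\le C\eta\tau. \tag{4.4}
$$
For a vector $\Delta$ in the kernel of the Newton matrix, the same calculation applies without the constant terms, and it gives $D\le C\eta D$. The matrix is therefore nonsingular.

Property (ii) follows from (4.3) and (4.4). In (iii), the pair $(z_i,w_i)$ has weights $(1,0)$, so $z_i^+=0$. Then (4.2) and (4.4) give $w_i^+=-\kappa\bar z_i+O(\eta/\tau)$, as required.

For (i), we first note that no index has $\bar y_i=\bar z_i=0$. Otherwise the local perturbation $d$ with $dw_i=1$ and $dv_i=ds_i=-1$ would satisfy $\|d\|=\sqrt{3/q}$ and $\|\bar Wd\|\le C/q$. This contradicts Definition 2.2(ii), because $q\ge\eta^{-3}$ is large. For $i\notin E$, equation (2.4) now forces one of the pairs $(\Delta y_i,\Delta w_i)$, $(\Delta v_i,\Delta z_i)$ or $(\Delta v_i,\Delta w_i)$ to vanish, namely the one whose variables vanish at $\bar\zeta$. In each case, (4.1) bounds the other two entries by $CD$. ∎

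**Theorem 4.3** (no line search restores mesh independence). *For every $\Gamma\ge1$, there are $c_\Gamma,q_\Gamma>0$, depending only on $\Gamma$, $L$ and $\lambda$, with the following property. Let $q\ge q_\Gamma$, and let $\bar\zeta$ be uniformly regular with a nondegenerate free boundary. Then there is a point $\zeta^0$ with $\|\zeta^0-\bar\zeta\|_\infty\le Cq^{-1/7}$ such that every $\Gamma$-bounded Newton sequence from $\zeta^0$ satisfies*
$$
\|\Phi_1(\zeta^k)\|\ge\tfrac12\|\Phi_1(\zeta^0)\|>0\qquad\text{for all }k\le c_\Gamma\,q^{1/7}.
$$

*Proof.* The idea is to let $J$ multipliers $w_i$ reach zero at equally spaced times. A step that passes several of these times makes one multiplier too negative.

*The starting point.* Let $\vartheta\in(0,1)$ be small in terms of $\Gamma$, $L$ and $\lambda$, and let $q$ be large. Put
$$
J:=\big\lfloor(\vartheta^5q)^{1/7}\big\rfloor,\qquad\delta:=\vartheta/J,\qquad\tau:=\vartheta^2J^{-5/2},\qquad u:=\delta\tau/J,\qquad\mu:=J/q .
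$$
Then $\tau\le\delta$ and $\mu/\tau^2\le\delta$. Since $\tau$ is of order $q^{-5/14}$, Definition 2.3 provides $J$ indices satisfying (2.6). We label them $E=\{1,\dots,J\}$. Let $\zeta^0-\bar\zeta$ be the local perturbation supported on $E$ with
$$
\Delta y_i=\Delta z_i=-\bar z_i,\qquad\Delta w_i=iu\nu_i .
$$
Its entries are $O(\delta)=O(q^{-1/7})$.

Put $Z:=\|\bar z\,\mathbf 1_E\|\in[\tau\sqrt\mu,\,2\tau\sqrt\mu]$. The affine rows of $\Phi_1(\zeta^0)$ have norm at most $C\mu\delta\le C\delta Z$. The only other nonzero rows are $f_{\rm FB}(-\bar z_i,v_i^0)=\bar z_i(1+O(\tau))$ for $i\in E$. Hence
$$
Z\le\|\Phi_1(\zeta^0)\|\le\tfrac32Z\le\frac{3\vartheta^2}{J^2\sqrt q}. \tag{4.5}
$$

*Validity of Lemma 4.2.* Let $T_k:=\alpha_0+\dots+\alpha_{k-1}$. We claim that if $T_k\le\delta\tau$, then $\zeta^0,\dots,\zeta^k$ satisfy (a) and (b) with $\eta=C_2\delta$ for a suitable constant $C_2\ge1$.

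Indeed, $\zeta^k$ is a convex combination of $\zeta^0$ and the preceding Newton points, and the latter have total weight at most $\delta\tau$. By induction and (ii), we have $|y_i^k+\bar z_i|\le C\delta\tau^2$ and $|v_i^k-\bar v_i|\le C\delta$ on $E$, with $C$ independent of $C_2$. This gives (b). Outside $E$, property (i) shows that zero entries remain zero and that positive entries change by at most $C\delta\mu=C\vartheta/q$. For small $\vartheta$, this is less than $1/(Lq)\le\min_jm_j$, which gives (a).

*Motion of the multipliers.* Call $i\in E$ *blocked* at step $l$ if $z_i^l=0<w_i^l$. Suppose that $T_k\le\delta\tau$ and that $i$ is blocked at steps $0,\dots,k$. By (iii), we have $z_i^{k+1}=0$ and $0<w_i^l\le w_i^0=O(\delta)$ for $l\le k$. Summing the steps yields
$$
w_i^{k+1}=\nu_i\big(iu-(1+\theta)T_{k+1}\big)\qquad\text{for some }\theta\text{ with }|\theta|\le C\delta\le\frac1{4J}. \tag{4.6}
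$$
This formula places no restriction on the size of $\alpha_k$.

*The step sizes.* We show by induction that $T_k\le3ku$ for all $k\le J/3$. Suppose this holds for some $k$ with $k+1\le J/3$, and let $i:=3k+1$. Then $T_k\le\delta\tau$, and for every $l\le k$,
$$\Big(1+\frac1{4J}\Big)T_l\le3ku+\frac u4<iu.$$
Repeated use of (4.6) shows that $i$ is blocked at steps $0,\dots,k$.

If $T_{k+1}>(3k+3)u$, then (4.6) gives $w_i^{k+1}\le-\nu_iu$. Since $z_i^{k+1}=0$ and $\nu_i\ge1/(L^2\tau)$, it follows that
$$
\|\Phi_1(\zeta^{k+1})\|\ge\frac{2\nu_iu}{\sqrt q}\ge\frac{2\vartheta}{L^2J^2\sqrt q}.
$$
By (4.5), this exceeds $\Gamma\|\Phi_1(\zeta^0)\|$ when $\vartheta<2/(3\Gamma L^2)$. The contradiction completes the induction.

Consequently, (b) holds for all $k\le J/3$. Since $f_{\rm FB}(y_i,v_i)\ge|y_i|$ when $y_i<0$, we conclude that $\|\Phi_1(\zeta^k)\|\ge(1-\eta)Z\ge\frac12\|\Phi_1(\zeta^0)\|$. ∎

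**Remark 4.4.** By Lemma 4.2(iii), a unit step from this starting point multiplies the residual by at least $c\tau^{-2}\ge c_\Gamma q^{5/7}$, after decreasing $c_\Gamma$ if necessary. So (3.4) has no analogue for $\Phi_1$. We do not claim a polynomial iteration bound for methods that accept such increases.

## 5. Comparison when both penalties are exact

**Example 5.1** (both penalties are exact for every $\lambda$). Let $n=1$ and $q=2N$, with indices $i=\pm1,\dots,\pm N$. For $0<h\le1/N$, put $B_i:=\operatorname{sign}i$ and $\xi_i:=h|i|$, and let
$$
F(x,y):=\tfrac{1+\lambda}2x^2+\langle\mathbf 1,y\rangle,\qquad f(x,y):=\tfrac12\|y\|^2-\langle Bx-\xi,y\rangle .
$$
The point $(0,0)$ is the unique minimizer of $F$ over $y\ge0$, and $0\in S(0)$. It is therefore the unique solution of (P), and both penalties are exact. Adding $x^2/2$ to $f$ makes the lower level fully convex without changing either system.

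The corresponding zeros both have $\bar x=0$, $\bar y=0$ and $\bar v=\mathbf 1+\lambda\xi$. The remaining blocks are $\bar z=\xi$ and $\bar s=\bar w=0$ for $\Phi_1$, and $\bar z=0$ and $\bar w=\xi$ for $\Phi_2$. In both Jacobians, the Fischer-Burmeister rows determine two blocks, and the other blocks follow by back substitution. So both inverses are bounded in terms of $\lambda$ alone. For $h=1/N$, counting the values $\xi_i$ shows that Definitions 2.2 and 2.3 hold with $L$ independent of $N$. All the preceding theorems then apply to this one problem.

For smaller $h$, the gap becomes linear in $q$, with explicit constants.

**Theorem 5.2** (a linear gap for every line search). *In Example 5.1, the following statements hold.*

*(i) For every $h$, the conclusions of Theorem 3.2 hold for $\Phi_2$ from every starting point.*

*(ii) Let $h\le N^{-5/2}/(\Gamma+\lambda)$, and start from*
$$x^0=0,\qquad y^0=-\xi,\qquad z^0=v^0=0,\qquad s^0=-\mathbf 1,\qquad w^0=\mathbf 1-\lambda\xi.$$
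*Then every $\Gamma$-bounded Newton sequence that assigns equal weights to equal pairs satisfies $\|\Phi_1(\zeta^k)\|\ge\frac16\|\Phi_1(\zeta^0)\|$ for all $k\le q/4$.*

*Proof.* (i) Let $Wd=r$. Solving the two rows of each pair gives $dy_i=\theta_iB_i\,dx$ and $dz_i=\theta_i'B_i\,dx$ with $\theta_i,\theta_i'\in[0,1]$, up to vectors of norm $O(\|r\|)$. The coefficient of $dx$ in the first row becomes $1+\lambda+\lambda\langle\mathbf 1,\theta'-\theta\rangle\ge1$. Hence the conclusions of Lemma 3.1 hold with $r_0=\infty$, and the proof of Theorem 3.2 applies.

(ii) The starting point satisfies the affine equations, so all iterates do. Also, $\|\Phi_1(\zeta^0)\|=2\|\xi\|\le2hN$.

We first check that Newton matrices are nonsingular at iterates with $x=0$. For a kernel vector, the affine rows and the signs of the weights give
$$
(dx)^2+\lambda\|dy\|^2+\lambda\|dz\|^2=\langle dy,dv\rangle+\langle dz,dw\rangle\le0 .
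$$
So $dx$, $dy$ and $dz$ vanish, and $dv=ds=-dw$. Since $z_i-y_i=\xi_i\ne0$, one of the two pairs at $i$ has a positive weight $b$. Thus $dv_i=dw_i=0$.

The system and the starting point are invariant under $(x,i)\mapsto(-x,-i)$. By uniqueness of the Newton direction, all iterates are invariant, and all iterates and Newton points have $x=0$.

Consider the indices that are blocked at steps $0,\dots,k$, in the sense of the previous proof. They have $z_i^{k+1}=0$ and $y_i^{k+1}=-\xi_i$. The weights of $(-\xi_i,v_i)$ depend only on $v_i/\xi_i$. By induction, there is a number $\kappa_{k+1}\ge0$, the same for all these indices, such that
$$
v_i^{k+1}=\kappa_{k+1}\xi_i,\qquad w_i^{k+1}=1-(\lambda+\kappa_{k+1})h|i| .
$$
These indices therefore form a set $\{|i|\le N_k\}$, with $N_0=N$.

If $N_{k+1}\le N_k-2$, then $w_{N_k-1}^{k+1}\le0$, and hence $w^{k+1}_{\pm N_k}<-1/N$. This would give $\|\Phi_1(\zeta^{k+1})\|>2N^{-3/2}\ge\Gamma\|\Phi_1(\zeta^0)\|$, which is excluded. Thus $N_k\ge N-k$. For $k\le N/2$, the rows $f_{\rm FB}(-\xi_i,v_i^k)\ge\xi_i$ with $|i|\le N_k$ have norm at least $\|\xi\|/\sqrt8\ge\frac16\|\Phi_1(\zeta^0)\|$. ∎

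The same example shows that the square in Theorem 3.3 cannot be removed.

**Theorem 5.3** (sharpness of the superlinear rate). *In Example 5.1, let $h=1/N$, and use the weights $(0,1)$ for pairs at the origin. For a small $x^0>0$, start the unit step iteration for $\Phi_2$ from*
$$y^0=0,\qquad v^0=\bar v,\qquad z^0=(Bx^0-\xi)_+,\qquad w^0=(\xi-Bx^0)_+.$$
*If $\epsilon\ge1/N$ is small in terms of $x^0$, then at least $c(\log\log(1/\epsilon))^2$ steps are needed to reach $\|\zeta^k-\bar\zeta\|\le\epsilon$.*

*Proof.* By Theorem 3.3, all $|x^k|$ are small. Hence $y^k=0$ and $v^k>0$ throughout. Let $\theta_i^k:=b/(a+b)$, where $a,b$ are the weights of $(z_i^k,w_i^k)$. By (3.7),
$$
(z_i^{k+1},w_i^{k+1})=(B_ix^{k+1}-\xi_i)\,(\theta_i^k,\ \theta_i^k-1).
$$
By induction, $\theta_i^k=0$ for $i<0$, and the first row of $\Phi_2$ gives
$$
x^{k+1}=\frac{\lambda\langle\theta^k,\xi\rangle}{1+\lambda+\lambda\langle\theta^k,\mathbf 1\rangle}\ge c\,\langle\theta^k,\xi\rangle\ge0. \tag{5.1}
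$$

Let $i>0$. If $\xi_i\le x^k$, then $w_i^k\le0$, so $\theta_i^k\ge1/3$. If $\xi_i>x^{k+1}$, the new pair is a positive multiple of $(-\theta_i^k,1-\theta_i^k)$, and its weight $b$ is at least $(\theta_i^k)^2/2$. In all cases, therefore, $\theta_i^{k+1}\ge(\theta_i^k)^2/8$.

Suppose that $x^k\ge2^{-\ell}\ge1/N$, with $\ell$ large. Every $i>0$ with $\xi_i\le2^{-\ell}$ then satisfies $\theta_i^{k+j}\ge32^{-2^j}$ for all $j\ge0$. By (5.1),
$$
x^{k+j+1}\ge c\,32^{-2^j}\,2^{-2\ell}\ge2^{-8\ell}\qquad\text{for }0\le j\le\log_2\ell .
$$
Apply this successively with $\ell=\ell_r:=8^r\log_2(1/x^0)$ for $r=0,1,\dots$. Round $r$ supplies at least $3r+1$ further iterates with $x^k\ge2^{-\ell_{r+1}}$. Hence, whenever $2^{-\ell_r}>\epsilon$, we have $x^k>\epsilon$ for all $k\le r^2$. The largest such $r$ is at least $c\log\log(1/\epsilon)$. ∎

Table 1 collects the worst-case bounds.

| | **KKTR** | **LLVFR** |
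|---|---|---|
| Algorithm 2.1 near the solution | $\Omega(1/\epsilon)$ for $\epsilon\ge1/q$ | $O(\log(1/\epsilon))$ |
| Halving the residual with damped Newton steps | $\Omega(q^{1/7})$ for every $\Gamma$-bounded rule | $O(1)$ with Armijo's rule |
| Unit steps near the solution | the residual can grow by a factor $\Omega(q^{5/7})$ | $\Theta((\log\log(1/\epsilon))^2)$ |
| Reducing the residual sixfold in Theorem 5.2 | at least $q/4$ | $O(1)$ from every starting point |

*Table 1. Iteration bounds for the two reformulations. No constant depends on $q$.*

## 6. Conclusions and future work

At regular zeros of a fixed problem, the Newton method is locally superlinear for both reformulations. Under mesh refinement, the LLVF system keeps a fixed region of fast convergence, whereas the KKT system can require polynomially many iterations from points close to the solution. CD-regularity cannot detect this difference, even when its constant is uniform. This gives a theoretical reason for the preference that Zemkoho and Zhou reached numerically.

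The results have some limits. They concern the cost of solving each system for a fixed $\lambda$, and a zero of $\Phi_2$ need not be feasible for (P) when the penalty is inexact. The lower bounds use specially chosen starting points. The control problem in [16] also has two-sided bounds and explicit state equations, so we do not claim to account for its individual runs. Natural next steps are to treat such constraints, to track the constants of Section 3 as $\lambda\to\infty$, and to find the best exponent in Theorem 4.3.
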